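# SEEDING MULTI-OBJECTIVE EVOLUTIONARY ALGORITHMS WITH THE CORNERS OF THE PARETO FRONT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-objective evolutionary algorithms (MOEAs) can be started from a few precomputed solutions. Recent work shows that the single-objective optima are very good seeds for two bi-objective benchmarks. We determine which seeds are needed, and what they gain, for a class of problems with any constant number of objectives. The objectives are linear with bounded integer weights, each occurring weight vector is shared by a constant fraction of the $n$ bits, and the Pareto front, of size $M=\Theta(n^D)$, satisfies a non-degeneracy condition. If the initial population contains the constantly many *corners* of the front, the GSEMO with uniform crossover finds the whole front in an expected number of $O(Mn^{(3D-2)/(4D-1)}\log^{4/3}n)$ evaluations. The exponent is optimal for the worst such initial population. If even one corner is missing, the expected runtime is $\Omega(Mn)$, whatever else the initial population contains. Hence corner seeds gain a factor of more than $n^{1/4}$ for every constant number of objectives, whereas one optimum per objective gains at most a logarithmic factor once there are more corners than objectives.

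## 1 INTRODUCTION

A user of a multi-objective evolutionary algorithm (MOEA) can often solve single-objective versions of the problem cheaply and place the results in the initial population. Experiments show that the benefit of such *seeding* varies greatly between problems (Friedrich & Wagner, 2015). Theory has so far said little about which seeds to compute.

For standard MOEAs with crossover, a first answer was given by Anonymous (2026). Started from the optima of the two objectives, the GSEMO with uniform crossover solves OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ evaluations, well below the classic $O(n^2\log n)$ guarantee. The authors expect the effect to extend to other settings, and they recommend adding one optimum per objective to the initial population.

On both benchmarks, however, the Pareto front is the straight line between the two seeds. It remained open what happens when the front bends or when there are more than two objectives. That work also gives no lower bound for the same algorithm without the seeds.

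**Our Contribution.** We answer these questions for *regular block-linear problems* (Definition 1). This class contains the many-objective versions of OneMinMax and COCZ and, with high probability, linear objectives with uniformly random weights from a fixed range $[-W..W]$. The front has a dimension $D$, has $M=\Theta(n^D)$ points, and has constantly many corners, also known as extreme supported points. Let
$$\alpha_D=\frac{3D-2}{4D-1}<\frac34 .$$
For the GSEMO with uniform crossover at a constant rate, we prove three results.

1. If the initial population covers all corners, the expected runtime is $O(Mn^{\alpha_D}\log^{4/3}n)$ (Theorem 4). With suitable population sizes and parameters, this also holds for the SMS-EMOA, the NSGA-III, and the bi-objective NSGA-II.
2. If it misses a corner, the expected runtime is $\Omega(Mn)$ and $O(Mn\log n)$ (Theorem 12).
3. Some initial populations covering all corners need $\Omega(Mn^{\alpha_D})$ evaluations (Theorem 14). So the first guarantee is tight up to its logarithmic factor.

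Ignoring logarithmic factors, the runtimes are as follows.

| Dimension $D$ | 1 | 2 | 3 |
|---|---|---|---|
| All corners covered (worst such start) | $n^{4/3}$ | $n^{18/7}$ | $n^{40/11}$ |
| A corner missing (every such start) | $n^2$ | $n^3$ | $n^4$ |

Thus the single-objective optima work on OneMinMax and COCZ because they happen to be all the corners. This already fails for OneMinMax with three objectives and for two objectives with random weights in $[-2..2]$ (Corollary 13). The corners are cheap to compute. Each one maximizes a weighted sum of the objectives, which the $(1+1)$ EA optimizes in an expected number of $O(n\log n)$ evaluations (Droste et al., 2002).

## 2 PRELIMINARIES

We maximize $f\colon\{0,1\}^n\to\mathbb Z^m$ and call $f(x)$ the *value* of $x$. A value *weakly dominates* another if it is at least as large in every entry, and *strictly* so if the two also differ. Two values are *incomparable* if neither weakly dominates the other. The values that are not strictly dominated are *Pareto-optimal* and form the *Pareto front*, whose size is $M$. A value is *covered* if a member of the population has it. The *runtime* is the number of offspring evaluated until the whole front is covered.

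### 2.1 BLOCK-LINEAR PROBLEMS

Fix $m\ge2$, $\delta>0$, and vectors $g_1,\dots,g_r\in\mathbb Z^m$, called *types*. Constants may depend on these data, and $n$ is sufficiently large. A function $f$ is *block-linear* if the bit positions are partitioned into blocks of sizes $n_1,\dots,n_r\ge\delta n$ and
$$f(x)=f(0^n)+\sum_{i=1}^r c_i\,g_i ,$$
where $c_i$ is the number of ones of $x$ in block $i$. We call $c$ the *count vector* of $x$ and also write $f(c)$. A value can have many count vectors.

Let $Z$ be the convex hull of all values. A *face* $F$ is the set of points of $Z$ maximizing $\nu\cdot y$ for some $\nu\in\mathbb R^m$. It is *efficient* if $\nu$ can be chosen with all entries positive. Values in efficient faces are Pareto-optimal, and faces of efficient faces are efficient. A *corner* is an efficient face of dimension $0$, and an *edge* is one of dimension $1$. The front may also contain values that lie in no efficient face.

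A type $g_i$ and its block are *$F$-free* if $\nu\cdot g_i=0$. The dimension of $F$ is the rank of the $F$-free types. Every other block has a *preferred* bit value, namely $1$ if $\nu\cdot g_i>0$ and $0$ otherwise. A bit that differs from its preferred value is *$F$-wrong*, and $h_F(x)$ is the number of such bits of $x$.

Faces correspond to sign patterns of $(\nu\cdot g_i)_i$, which do not depend on $n$. For each efficient face, we fix a positive integer vector $\nu_F$ defining it, independent of $n$. The *deficit* of a value $y=f(x)$ is
$$\Delta_F(y)=\Delta_F(x)=\max_{z\in Z}\nu_F\cdot z-\nu_F\cdot y .$$
It is the sum of $|\nu_F\cdot g_i|$ over the $F$-wrong bits. Hence $h_F\le\Delta_F=O(h_F)$, and both vanish exactly when $f(x)\in F$.

**Definition 1** (Dimension and Regularity)**.** *Let $\rho$ be the rank of the types. The* dimension *of $f$ is $D=\rho-1$ if their span contains a nonzero vector without negative entries, and $D=\rho$ otherwise. We call $f$* regular *if $D\ge1$ and every efficient face lies in an efficient face of dimension $D$.*

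**Lemma 2.** *Let $f$ be regular. Then $M=\Theta(n^D)$, and every set $P$ of pairwise incomparable solutions has size $O(n^D)$. If $v$ is a corner of an edge $F$ and $1\le w\le\ell$, then $O(\ell w^{D-1})$ members of $P$ satisfy both $h_v\le\ell$ and $h_F\le w$.*

All proofs omitted from the main text are in the appendix.

### 2.2 THE BENCHMARKS

We refer to Wietheger & Doerr (2024) for OneMinMax and COCZ with an even number $m$ of objectives, and to Doerr et al. (2026) for the full-dimensional OneMinMax.

**Lemma 3.** *The following problems are regular.*

*(a) OneMinMax and COCZ for even $m$, with $D=m/2$, and the full-dimensional OneMinMax, with $D=m-1$. Each has $2^D$ corners.*

*(b) Every bi-objective block-linear problem in which some type has a positive and a negative entry, with $D=1$.*

*(c) With probability $1-e^{-\Omega(n)}$, a problem with $m$ linear objectives whose weights are independent and uniform in $[-W..W]$, for a constant integer $W\ge1$. Here $D=m-1$, and there are more than $m$ corners if $m\ge3$ or $W\ge2$.*

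### 2.3 THE GSEMO AND OTHER MULTI-OBJECTIVE OPTIMIZERS

We use the GSEMO in the form studied by Anonymous (2026). Its population is a nonempty set of pairwise incomparable solutions, and each iteration creates one offspring. With constant probability $p_c\in(0,1)$, it draws two parents uniformly with replacement and takes each bit from a random one of them (*uniform crossover*). Otherwise, it draws one parent uniformly and flips each bit independently with probability $1/n$ (*mutation*). Unless a member strictly dominates the offspring, the offspring enters and the members it weakly dominates leave.

Our upper bound needs less. We call a MOEA *front-preserving with capacity $U$* if it has the following two properties.

- Each generation has a population of size $\mu\le U$ and creates between $1$ and $\mu$ offspring, independently and in the way just described.
- The next population covers every Pareto-optimal value of the parents and the offspring.

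Let $S=\Theta(M)$ be the largest size of a pairwise incomparable set. We always take $U\ge S$. The GSEMO is front-preserving with $U=S$. With this way of creating offspring, and with objectives shifted to be non-negative, so are the following algorithms with population size $U$:

- the SMS-EMOA with reference point $(-1,\dots,-1)$, and the NSGA-III with at least $2m^{3/2}f_{\max}$ divisions per objective, where $f_{\max}$ is the largest objective value (see Wietheger & Doerr, 2024, Section 5, and the references there);
- the NSGA-II for $m=2$ and $U\ge4S$ (Zheng & Doerr, 2023; Dang et al., 2024).

## 3 DISCUSSION OF THE PREVIOUS THEORETICAL WORKS

Qian et al. (2013) analyzed a start from the single-objective optima in combination with one-point crossover and a parent selection that favors these optima. Anonymous (2026) dispensed with this selection rule and is the work closest to ours. Their proof alternates between growing segments of the front by mutation and recombining two segments to reach the region between them. When the variance of crossover becomes an obstacle, they use parents from distant segments. We borrow both ideas. For $D=1$, Theorem 4 gives their bounds for the GSEMO and the NSGA-II, now for all problems of Lemma 3(b).

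The main difficulty arises for $D\ge2$. The edges then make up a vanishing fraction of the front, so two parents from the same edge rarely meet. Applying the earlier argument to each edge gives about $M^{4/3}$ evaluations, which is no gain over $Mn$ for $D\ge3$. We show that the algorithm has a faster route: it recombines solutions *near* a face and repairs the offspring by mutation.

For the many-objective OneMinMax and COCZ with constant $m$, the best guarantee we know of is $O(Mn\log n)$ (Wietheger & Doerr, 2024; Doerr et al., 2026). Corners appear there as an intermediate goal. In particular, Wietheger & Doerr (2024) show that mutation completes the front of OneMinMax from its corners in $O(Mn)$ evaluations. We improve this by a polynomial factor.

Lower bounds for the GSEMO require showing that its population becomes large in time. Doerr et al. (2025) did this for bi-objective benchmarks without crossover. We follow the same plan, but need an argument that allows crossover, any constant number of objectives, and arbitrary seeds.

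Computing weighted-sum optima first is a classic idea (Aneja & Nair, 1979), and Friedrich & Wagner (2015) tested such seeds in MOEAs. Our contribution is the analysis of this strategy.

## 4 RUNTIME WITH ALL CORNERS

**Theorem 4.** *Let $f$ be a regular block-linear problem of dimension $D$, and let $\varepsilon>0$ be constant. Consider a front-preserving MOEA with capacity $U\le n^{2D+1-\varepsilon}$ whose initial population covers all corners and is otherwise arbitrary. Let*
$$s=\Big\lceil\big(Un^{2D-2}\ln n\big)^{1/(4D-1)}\Big\rceil .$$
*Then the runtime is $O(Us\log n)$, in expectation and with probability $1-O(n^{-2})$. For $U=\Theta(M)$, this is $O\big(Mn^{\alpha_D}(\log n)^{4D/(4D-1)}\big)$.*

In the proof, creating an offspring from a population of size $\mu$ takes $1/\mu$ units of *time*. A generation thus takes at most one unit, and $t\ge1$ units contain $O(Ut)$ evaluations.

An event has *rate* $q$ if every offspring creation causes it with probability at least $q/\mu$, whatever the history. It then fails to occur during $t$ units with probability at most $e^{-qt}$. Mutating a solution with a given covered value has rate $\Omega(1)$. Recombining solutions with a given ordered pair of covered values has rate $\Omega(1/U)$. A Pareto-optimal value is covered at most one unit after it is generated, and it stays covered.

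*With high probability* (w.h.p.) means failure probability $O(n^{-\gamma})$ for any desired constant $\gamma$, on which the constant in the time bound may depend. By a union bound, we can thus follow polynomially many processes simultaneously without any independence between them.

We first outline where the exponent comes from, ignoring logarithms. In time $s$, mutation turns a solution near an edge into a box of length $s$ along the edge and width $w\le s$ in the other $D-1$ directions. Two such boxes recombine within time $s$ if $s(sw^{D-1})^2\ge U$. Their offspring has about $w$ wrong bits. It spreads parallel to the edge, and since any of its descendants can repair a bit, all repairs together take time only $\sqrt{nw}$. Setting $\sqrt{nw}=s$ gives $s^{4D-1}=Un^{2D-2}$.

We do not control which solution represents a covered value. The following lemma shows that this does not matter.

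**Lemma 5.** *If a count vector $c$ has $\Omega(n)$ zeros in block $i$, then mutating any solution with value $f(c)$ yields the value $f(c)+g_i$ with probability $\Omega(1)$. The same holds for ones and $f(c)-g_i$.*

**Definition 6** (Boxes and Nets)**.** *Let $y=f(c)$ lie in an efficient face $G$, and let $g_{i_1},\dots,g_{i_d}$ be linearly independent $G$-free types. Let $\sigma_a=1$ if $c_{i_a}\le n_{i_a}/2$ and $\sigma_a=-1$ otherwise. The* box *at $y$ with sides $L_1,\dots,L_d\le\delta n/4$ consists of the values $y+\sum_a t_a\sigma_ag_{i_a}$ with integers $0\le t_a<L_a$. A* step *increases one $t_a$ by one. A* line *is a box with $d=1$.*

*The covered values form an* $L$-net *if, for every efficient face $F$, every point of $F$ is within distance $L$ of a covered value in $F$.*

**Lemma 7.** *The box lies in $G$, and none of its values other than $y$ is a corner. Every step from a covered value has rate $\Omega(1)$. If $y$ is covered, then w.h.p. the box is covered after time $O(\max_aL_a+\log n)$.*

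### 4.1 FIRST PHASE

The first phase builds a net. For $D\ge2$, we first come close to each face.

**Lemma 8.** *In the setting of Theorem 4, let $D\ge2$ and $w=\lceil s^2/n\rceil$. Let $F\subseteq G$ be efficient faces with $\dim F\ge1$ and $\dim G=D$. After time $O(s\log n)$, w.h.p. every point of $F$ is within distance $O(s\log n)$ of a covered value $y\in G$ with $\Delta_F(y)=O(w\log n)$.*

We then move onto the face. The mechanism resembles the layer-by-layer advance in nucleation-and-growth models (Dehghanpour & Schonmann, 1997).

**Lemma 9.** *Let $F\subseteq G$ be efficient faces with $\dim F\ge1$. Let $y\in G$ be covered, with $\Delta_F(y)\le n/\ln n$, and let $R=\sqrt{n\Delta_F(y)\ln n}$. After time $O(R)$, w.h.p. a value in $F$ within distance $O(R)$ of $y$ is covered.*

For $D=1$, no repair is needed, but the standard deviation of crossover can exceed $s$. On an edge with corner $v$, we call $\Delta_v(y)$ the *position* of $y$. This is an injective affine function on the edge, and differences of positions are proportional to distances.

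**Lemma 10.** *Let $D=1$, and let $U$ and $s$ be as in Theorem 4. The following hold w.h.p. after time $O(s\log n)$.*

*(a) If positions $a<b$ of an edge are covered at the start, then every integer $t\in[a,b]$ is within $O(s+\sqrt t)$ of a covered position.*

*(b) If both corners of an edge are covered at the start, then every point of the edge is within distance $O(s)$ of a covered value on it.*

### 4.2 SECOND PHASE

Mutation completes the net to the whole front, including the values outside the efficient faces.

**Lemma 11.** *Let $\ln n\le L=o(n)$. If the covered values form an $L$-net, then w.h.p. the Pareto front is covered after time $O(L)$.*

### 4.3 FINAL PROOF

*Proof of Theorem 4.* The assumption on $U$ gives $s\le n^{1-\Omega(1)}$. We first show that w.h.p. there is an $O(s\log n)$-net after time $O(s\log n)$. The corners are covered from the start. For $D=1$, the claim thus follows from Lemma 10(b). For $D\ge2$, regularity lets us apply Lemma 8 to every efficient face of positive dimension. We then apply Lemma 9 to all values obtained, with $R=O(\sqrt{nw}\log n)=O(s\log n)$.

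By Lemma 11, a further time of $O(s\log n)$ covers the front. In total, this is $O(Us\log n)$ evaluations. The corners are never lost, so the argument can be restarted after a failure. The expected number of attempts is $O(1)$. □

## 5 LOWER BOUNDS FOR THE GSEMO

We first show that no other seeds can make up for a missing corner.

**Theorem 12.** *Consider the GSEMO on a regular block-linear problem. For every initial population that does not cover all corners, the runtime is $\Omega(Mn)$ with probability $\Omega(1)$. For every initial population, the expected runtime is $O(Mn\log n)$. The constants do not depend on the initial population.*

A population of size $\mu$ generates a missing corner with probability $O(\mu^{-2}+(\mu n)^{-1})$. The proof shows that, with constant probability, the population reaches size $\Omega(M)$ before this happens.

**Corollary 13.** *Let $f$ be a regular block-linear problem with more than $m$ corners. Start the GSEMO from the non-dominated values among one optimum per objective and polynomially many uniformly random solutions. Then the expected runtime is $\Omega(Mn)$.*

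*Proof.* The optima cover at most $m$ corners. A random solution covers a corner with probability $2^{-\Omega(n)}$. So Theorem 12 applies with probability $1-o(1)$. □

Finally, the exponent $\alpha_D$ in Theorem 4 cannot be improved.

**Theorem 14.** *Consider the GSEMO on a regular block-linear problem of dimension $D$, and let $\ell=n^{\alpha_D}$. Suppose that the initial population covers $\Omega(M)$ Pareto-optimal values and that, for some corner $v$, it has no member with $0<\Delta_v\le2\ell$. Then the runtime is $\Omega(M\ell)$ with probability at least $1/2$.*

For example, take one solution for each Pareto-optimal value except those with $0<\Delta_v\le2\ell$. This population covers all corners and, by Lemma 2, all but $O(\ell^D)=o(M)$ values of the front.

## 6 CONCLUSION

On regular block-linear problems, seeding speeds up the GSEMO with uniform crossover by a polynomial factor exactly when the seeds cover all corners. The gain persists for every constant number of objectives. For this class, the advice to add one optimum per objective should therefore be replaced by the advice to add the weighted-sum optima for all corners.

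Our results have three limitations. The hidden constants, including the number of corners, can grow quickly with the number of objectives and the weight range. The lower bounds concern only the GSEMO. Last, Theorem 14 shows tightness for the worst initial population covering the corners, and we do not prove the same lower bound for a start from the corners alone.

## REFERENCES

Y. P. Aneja and K. P. K. Nair. Bicriteria transportation problem. *Management Science*, 25:73–78, 1979.

Anonymous. Initializing multi-objective evolutionary algorithms with the optima of each objective. Submission to ICLR 2027, 2026.

Duc-Cuong Dang, Andre Opris, and Dirk Sudholt. Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. *Artificial Intelligence*, 330:104098, 2024.

Pouria Dehghanpour and Roberto H. Schonmann. A nucleation-and-growth model. *Probability Theory and Related Fields*, 107:123–135, 1997.

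Benjamin Doerr, Martin S. Krejca, and Andre Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. arXiv:2505.01266, 2025.

Benjamin Doerr, Martin S. Krejca, and Dieks Scholten. Full-dimensional many-objective benchmarks for discrete multi-objective optimization. arXiv:2612.16605, 2026.

Stefan Droste, Thomas Jansen, and Ingo Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

Tobias Friedrich and Markus Wagner. Seeding the initial population of multi-objective evolutionary algorithms: A computational study. *Applied Soft Computing*, 33:223–230, 2015.

Jack E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

Chao Qian, Yang Yu, and Zhi-Hua Zhou. An analysis on recombination in multi-objective evolutionary optimization. *Artificial Intelligence*, 204:99–119, 2013.

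Simon Wietheger and Benjamin Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. In *Parallel Problem Solving from Nature, PPSN 2024, Part IV*, pp. 153–168. Springer, 2024. arXiv:2404.12746.

Carsten Witt. Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evolutionary Computation*, 14:65–86, 2006.

Weijie Zheng and Benjamin Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence*, 325:104016, 2023.

## A APPENDIX

### A.1 TOOLS

Besides the inequalities of Markov, Chebyshev, and Chernoff, we use three classical results.

**Graver bases** (Graver, 1975). Call $u\in\mathbb Z^r$ a *relation* if $\sum_iu_ig_i=0$. There is a finite set $\mathcal G$ of relations with the following property. Every relation $u$ is a sum, with repetitions, of elements $z\in\mathcal G$ whose nonzero entries $z_i$ have the same sign as $u_i$.

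**Gordan's theorem.** Let $V\subseteq\mathbb R^m$ be a subspace, and let finitely many vectors $a_j$ be given. Either a non-negative combination of the $a_j$, with coefficients not all zero, lies in $V$, or some $\nu$ orthogonal to $V$ has $\nu\cdot a_j<0$ for all $j$.

**Berry–Esseen theorem.** Let a sum of independent, uniformly bounded random variables have variance $\sigma^2>0$. Its distribution function differs by $O(1/\sigma)$ from the normal one with the same mean and variance.

We also note that the crossover offspring of $x$ and $x'$ has the value
$$\tfrac12\big(f(x)+f(x')\big)+\tfrac12\sum_{j:\,x_j\ne x'_j}\xi_j\,g_{i(j)},\tag{1}$$
where $i(j)$ is the block of bit $j$ and the $\xi_j$ are independent uniform signs. If the values of both parents lie in a face, so does that of the offspring.

For parents with positions $p$ and $p'$ on an edge, the position of the offspring has mean $(p+p')/2$ and a variance $\sigma^2$ with
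$$\tfrac14|p-p'|\le\sigma^2=O(p+p').\tag{2}$$
Indeed, each differing bit of nonzero type contributes a bounded positive integer to the position of exactly one parent.

### A.2 MATERIAL FOR SECTION 2

*Proof of Lemma 2.* Choose a rational linear map $\varphi$ from the span of the types onto $\mathbb R^D$. If $D=\rho-1$, choose it so that its kernel is spanned by a vector without negative entries. For a corner $v$, the points $\varphi(f(x)-v)$ with $x\in P$ are distinct and lie in a fixed $D$-dimensional lattice. They have norm $O(n)$, so $|P|=O(n^D)$. An efficient face of dimension $D$ contains $\Omega(n^D)$ values, so $M=\Theta(n^D)$.

If $h_v(x)\le\ell$ and $h_F(x)\le w$, then $f(x)$ is within $O(w)$ of a fixed segment of $F$ of length $O(\ell)$. The images of these values lie in $O(\ell/w)$ balls of radius $O(w)$. Each ball contains $O(w^D)$ lattice points. □

*Proof of Lemma 3.* (a) Both versions of OneMinMax have $D$ linearly independent types, each with entry sum zero. So $\nu=(1,\dots,1)$ shows that $Z$ itself is efficient, and $Z$ is a $D$-dimensional parallelepiped. COCZ has the additional type $(1,\dots,1)$. Its preferred bit value is $1$ for every positive $\nu$, so all efficient faces lie in one such parallelepiped.

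(b) Whether $\rho=1$ or $\rho=2$, we have $D=1$. The rays orthogonal to nonzero types cut the open positive quadrant into sectors, and there is at least one such ray. Rays correspond to edges and sectors to corners. Every sector borders one of these rays.

(c) By a Chernoff bound, with probability $1-e^{-\Omega(n)}$ every vector in $[-W..W]^m$ is the type of $\Omega(n)$ bits. Then $\rho=m$ and $D=m-1$.

Let $\nu>0$ define a face $F$. Consider the cone of all $\nu'$ such that each $\nu'\cdot g_i$ is zero or has the sign of $\nu\cdot g_i$. The unit vectors and their differences are types. So the members of this cone are non-negative, and their entries are weakly ordered like those of $\nu$. Let $\nu_j$ be a smallest entry of $\nu$. Since $\nu$ is a non-negative combination of extreme rays, some extreme ray $\nu'$ has $\nu'_j>0$, and hence $\nu'>0$. Being extreme, $\nu'$ is orthogonal to $m-1$ linearly independent types. It thus defines an efficient face of dimension $m-1$ containing $F$.

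Generic positive vectors with differently ordered entries define different corners, so there are at least $m!$ corners. This exceeds $m$ for $m\ge3$. For $m=2$ and $W\ge2$, the types $(1,-2)$, $(1,-1)$, $(2,-1)$ give at least four sectors. □

### A.3 MATERIAL FOR SECTION 4

*Proof of Lemma 5.* By symmetry, we treat only zeros. Let $n_i-c_i\ge\beta n$ for a constant $\beta>0$, and let $x$ have value $f(c)$ and count vector $c'$. If $x$ has at least $\beta n/2$ zeros in block $i$, it suffices to flip exactly one of them.

Otherwise, $u=c-c'$ is a relation with $u_i\le-\beta n/2$. Since $\mathcal G$ is finite, some $z\in\mathcal G$ with $z_i<0$ occurs $\Omega(n)$ times in the decomposition of $u$. The signs in the decomposition agree, and $c'+u$ is a count vector. Therefore $x$ has $\Omega(n)$ zeros in each block $j$ with $z_j>0$ and $\Omega(n)$ ones in each block $j$ with $z_j<0$.

Flip $|z_j|$ of these bits in each block $j$, but one fewer in block $i$, and flip nothing else. This changes the value by $\sum_jz_jg_j+g_i=g_i$. It takes $O(1)$ flips with $\Omega(n)$ choices each, so it has probability $\Omega(1)$. □

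*Proof of Lemma 7.* Only $G$-free blocks change, so the box lies in $G$. If $t_a>0$, the count in block $i_a$ lies strictly between $0$ and $n_{i_a}$. The value is then the midpoint of two distinct values, so it is not a corner.

At least $\delta n/4$ bits are available for each step, so Lemma 5 gives rate $\Omega(1)$. Each value of the box is reached from $y$ by $O(\max_aL_a)$ steps through Pareto-optimal values. In a period of suitable constant length, the next step is completed with probability at least $1/2$, whatever the history. A Chernoff bound and a union bound over the box finish the proof. □

*Proof of Lemma 8.* As $U=\Omega(n^D)$ and $D\ge2$, we have $s\ge\sqrt n$. Also $w\le s=o(n)$.

Let $A_k$ be the set of averages of $2^k$ corners of $F$, with repetitions. Every point of $A_{k+1}$ is the midpoint of two points of $A_k$. For $k\le k^*=\lceil\log_2n\rceil$, the set $A_k$ has polynomial size, since $F$ has $O(1)$ corners. Rounding the coefficients of a convex combination shows that every point of $F$ is within $O(1)$ of $A_{k^*}$.

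For a sufficiently large constant $C$, we establish the following for $k=0,\dots,k^*$, using time $O(s)$ per level:

> For every $p\in A_k$, there is a covered $y\in G$ with $\|y-p\|\le Cks$ and $\Delta_F(y)\le Ckw$.

For $k=0$, this holds because the corners are covered. Let $p=(p'+p'')/2$ with $p',p''\in A_k$, and let $y',y''$ be the corresponding covered values. Choose $D$ linearly independent $G$-free types, the first of which is $F$-free. By Lemma 7, w.h.p. the boxes at $y'$ and $y''$ with sides $s,w,\dots,w$ are covered after time $O(s)$. Within a box, values differ by $O(s)$. Deficits differ only by $O(w)$, since the long side is parallel to $F$.

A crossover with one parent from each box has rate
$$\Omega\Big(\frac{s^2w^{2D-2}}U\Big)=\Omega\Big(\frac{s^{4D-2}}{Un^{2D-2}}\Big)=\Omega\Big(\frac{\ln n}s\Big).$$
The random term in (1) is symmetric, so with probability at least $1/2$ the offspring has at most the mean deficit of its parents. By Chebyshev's inequality, this term has norm $O(\sqrt n)=O(s)$ with probability at least $3/4$. Both hold with probability at least $1/4$.

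Hence w.h.p. a value $y\in G$ with $\|y-p\|\le Cks+O(s)$ and $\Delta_F(y)\le Ckw+O(w)$ is covered within time $O(s)$. The implicit constants do not depend on $C$, which completes the induction. □

*Proof of Lemma 9.* Suppose that the current value lies in $G$ and has deficit $d\ge1$. Let $L=\lceil\sqrt{n\ln n/d}\,\rceil$, which is at least $\ln n$. Cover a line of $L$ values at it, along a nonzero $F$-free type. W.h.p. this takes time $O(L)$.

All values of the line have deficit $d$, so every solution with such a value has $\Omega(d)$ $F$-wrong bits. These bits lie in $G$-free blocks, because the solution has no $G$-wrong bit and $F\subseteq G$. Flipping exactly one of them therefore gives a value in $G$ with smaller deficit. Over the whole line, this has rate $\Omega(Ld/n)$. W.h.p. it happens within time $O(n\ln n/(Ld))=O(L)$. The new value is within distance $O(L)$ of the previous one.

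We repeat this until the deficit is zero. Deficits are integers, so the total time and the total distance are
$$O\Big(\sum_{d=1}^{\Delta_F(y)}\sqrt{n\ln n/d}\Big)=O(R).\qquad□$$

*Proof of Lemma 10.* (a) For a large constant $A$, let $r_k(t)=(3/4)^kb+A(s+\sqrt t)$. We show that after $k$ periods of length $O(s)$, every integer $t\in[a,b]$ is within $r_k(t)$ of a covered position. This is trivial for $k=0$, and $k=O(\log n)$ gives the claim.

For the induction step, let $z=a$ if $t\le(a+b)/2$, and $z=b$ otherwise. Then $t'=2t-z$ lies in $[a,b]$, and both $z$ and $t'$ are at most $2t$. By induction, a position within $R=(3/4)^kb+A(s+\sqrt{2t})$ of $t'$ is covered. Cover lines of $s$ values at this position and at $z$. Crossover between the two lines has rate $\Omega(s^2/U)=\Omega(\ln n/s)$.

By (2) and Chebyshev's inequality, with probability at least $1/2$ the position of the offspring differs from $t$ by at most
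$$R/2+O\big(s+\sqrt{t+R}\big)\le0.6R+C(s+\sqrt t),$$
where $C$ does not depend on $A$. Since $0.6\sqrt2<0.85$, this is at most $r_{k+1}(t)$ for $A\ge C/0.15$. W.h.p. such an offspring appears within time $O(s)$.

(b) Let the positions range from $0$ to $\Lambda$, and apply (a) with $a=0$ and $b=\Lambda$. By symmetry between the two corners, it suffices to treat integers $t\le\Lambda/2$. For $t\le s^2$, part (a) already gives distance $O(s)$.

Let $t>s^2$. Choose $\Omega(\sqrt t)$ integers $u_j\in[t/4,t/2]$ spaced a sufficiently large constant multiple of $\sqrt t$ apart. By (a), there are covered positions within $O(\sqrt t)$ of each $u_j$ and of each $2t-u_j$. Cover lines of $s$ values at all of them, which takes time $O(s)$. Lines for different $j$ are disjoint.

This gives $\Omega(s^2\sqrt t)$ pairs of covered positions whose mean is within $O(\sqrt t)$ of $t$. By (2), each pair has $\sigma^2=\Theta(t)$. By the Berry–Esseen theorem, its offspring lies in $[t-s,t+s]$ with probability $\Omega(s/\sqrt t)-O(1/\sqrt t)=\Omega(s/\sqrt t)$. So this interval is hit at rate $\Omega(s^3/U)=\Omega(\ln n)$, and w.h.p. within constant time. □

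*Proof of Lemma 11.* We may assume that $L$ is an integer.

*Values in efficient faces.* Let $y$ be a value in an efficient face $G$. We first find a face from which $y$ can be reached quickly.

For a large integer constant $A$, let $\theta_k=A^{r+1-k}L$. Call coordinate $i$ of a count vector $c$ *$\theta$-inner* if $\theta\le c_i\le n_i-\theta$. Let $k\in[0..r]$ be maximal such that some count vector $c$ of $y$ has a set $K$ of $k$ coordinates that are $\theta_k$-inner. Let $J$ be the set of the other coordinates. By maximality, each $c_j$ with $j\in J$ is within $\theta_{k+1}=o(n)$ of an end of $[0,n_j]$. Let $\tau_j=1$ if this end is $0$, and $\tau_j=-1$ otherwise.

We claim that no relation $u$ has $\tau_ju_j\ge0$ for all $j\in J$ with at least one strict inequality. There are only finitely many choices of $J$ and $\tau$, so such a $u$ could be taken with entries bounded by a constant $C_0$ independent of $A$. For $A>C_0$, the vector $c+\theta_{k+1}u$ would be a count vector of $y$. The coordinates in $K$ and at least one in $J$ would be $\theta_{k+1}$-inner in it. This contradicts the maximality of $k$.

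Since the types are integral, the claim also excludes real vectors $u$ with these properties. By Gordan's theorem, there is a $\nu$ with $\nu\cdot g_i=0$ for $i\in K$ and $\tau_j\,\nu\cdot g_j<0$ for $j\in J$. In the face $F$ defined by $\nu$, the blocks in $K$ are free and the counts in $J$ are fixed at their nearby ends. Every block that is not $G$-free has its preferred count in $c$ and thus belongs to $J$. Hence $F\subseteq G$, and $F$ is efficient.

Fixing a lattice basis shows that every integer combination $z$ of $(g_i)_{i\in K}$ can be written with integer coefficients of absolute value at most $C_1\|z\|$. Here $C_1$ is an integer constant valid for all $K$, and we take $A\ge2C_1$.

Obtain $c^\circ$ from $c$ by moving each coordinate in $J$ to its nearby end, and each coordinate in $K$ by $C_1L$ towards its nearer end. Then $f(c^\circ)\in F$, so some covered $y'\in F$ is within distance $L$ of it. The difference $y'-f(c^\circ)$ is an integer combination of $(g_i)_{i\in K}$. Thus $y'=f(c')$, where $c'$ agrees with $c^\circ$ on $J$ and differs from it by at most $C_1L$ in each coordinate of $K$.

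Since $2C_1L\le\theta_k$, the vector $c'$ is a count vector. Each $c'_i$ lies between $c_i$ and the nearer end, at distance $O(L)$ from $c_i$. So we can walk from $c'$ to $c$ in $O(L)$ unit steps, each with at least $n_i/2$ bits available in its block. All values on the way lie in $G$. By Lemma 5, each step has rate $\Omega(1)$. As in Lemma 7, w.h.p. $y$ is covered after time $O(L)$.

*The remaining values.* Let $x$ be Pareto-optimal. For a large constant $B$, let $\Gamma$ contain $g_i$ whenever $x$ has at least $B$ zeros in block $i$, and $-g_i$ whenever it has at least $B$ ones there.

Suppose that the cone generated by $\Gamma$ contains a nonzero vector without negative entries. There are finitely many possible sets $\Gamma$, so some such vector is a combination of $\Gamma$ with non-negative integer coefficients bounded by a constant. For $B$ at least this constant, the corresponding flips yield a solution that strictly dominates $x$, a contradiction.

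So the cone is disjoint from the standard simplex. Separating the two gives a $\nu>0$ with $\nu\cdot z\le0$ for all $z\in\Gamma$. For the efficient face $F$ defined by $\nu$, the solution $x$ has fewer than $B$ wrong bits in each block. Correcting them gives a value $y\in F$, which is covered by the first part.

Every solution with value $y$ has only preferred bits in the non-free blocks. Flipping as many bits in each of these blocks as $x$ has wrong bits there yields the value $f(x)$. This has rate $\Omega(1)$, so w.h.p. a further time of $O(\log n)=O(L)$ suffices. □

### A.4 MATERIAL FOR SECTION 5

Let $\mu$ be the current population size of the GSEMO, and let $\eta=\mu^{-2}+(\mu n)^{-1}$. Let $\pi\le\mu$ be the number of covered Pareto-optimal values, which never decreases.

Given an uncovered corner $v$, we say that a goal has *cost* $\gamma$ if, until it is reached, every iteration reaches it with probability at least $\eta/\gamma$ through an offspring whose value is not $v$.

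**Lemma 15.** *Let $v$ be an uncovered corner, and let $h\ge1$ be the minimum of $h_v$ over the population. The next offspring has value $v$ with probability $O(2^{-h}\eta)$. Consequently, a sequence of goals of total cost $O(1)$ is completed before $v$ is covered with probability $\Omega(1)$.*

*Proof.* The members have distinct values, so $O(k^m)$ of them have $h_v=k$. Mutating $x$ yields the value $v$ with probability at most $n^{-h_v(x)}$. A crossover of $x$ and $x'$ cannot yield it if they share a $v$-wrong bit, and otherwise does so with probability $2^{-h_v(x)-h_v(x')}$. The total probability is therefore
$$O\Big(\frac1\mu\sum_{k\ge h}k^mn^{-k}+\frac1{\mu^2}\Big(\sum_{k\ge h}k^m2^{-k}\Big)^2\Big)=O(2^{-h}\eta).$$
So for a constant $C$, in every iteration $v$ is at most $C\gamma$ times as likely as a goal of cost $\gamma$. The goal thus comes first with probability at least $1/(1+C\gamma)\ge e^{-C\gamma}$. We multiply these bounds along the sequence. □

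*Proof of Theorem 12.* We start with the upper bound. For a corner $v$, the smallest deficit $d$ in the population never increases, since $\nu_v>0$. It decreases at rate $\Omega(d/n)$ by flipping a single wrong bit. So all corners are covered after an expected number of $O(Mn\log n)$ evaluations, and then Theorem 4 applies.

For the lower bound, it suffices to reach $\pi=\Omega(M)$ with probability $\Omega(1)$ while some corner is uncovered. From then on $\eta=O(1/(Mn))$, and Lemma 15 with a union bound gives the claim.

Consider the first moment at which a value $y$ in an efficient face is covered. Some corner is uncovered then. If this moment is the start, this holds by assumption. Otherwise, $y$ is the only covered value in an efficient face, and there are at least two corners.

*Case $D\ge2$.* Fix an uncovered corner $v$, an efficient face of dimension $D$ containing $y$, and $D$ linearly independent free types of this face. Let $Q_{k,a}$ be the box at $y$ with side $k$ in the first $a$ of these directions, where $Q_{k,0}=\{y\}$.

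For $k=2,4,8,\dots$ up to $\delta n/4$, and within each $k$ for $a=1,\dots,D$, we wait until $(k/2)^a$ values of $Q_{k,a}$ are covered. Throughout stage $k$, we have $\mu\ge(k/4)^D$ by the previous stage.

Take $(k/2)^{a-1}$ covered values of $Q_{k,a-1}$ and the lines of $k$ values that start at them in direction $a$. While we are waiting, more than half of these lines are incomplete. Each incomplete line has a step from a covered to an uncovered value. By Lemma 7, an iteration thus covers a new value of $Q_{k,a}$, which is not a corner, with probability $\Omega(k^{a-1}/\mu)$.

This is a goal of cost $O\big(k^{1-a}(k^{-D}+1/n)\big)$, and we need at most $k^a$ such goals. Stage $k$ therefore costs $O(k^{1-D}+k/n)$. The sum over the powers of two is $O(1)$, and after the last stage $\pi=\Omega(n^D)$.

*Case $D=1$.* Here $\mu=O(n)$, so $\eta=O(\mu^{-2})$. We proceed in three steps.

*Step 1: two covered values at distance $\Omega(n)$ on one edge.* Take an edge $F$ containing $y$, and let $v$ be a corner of $F$ farthest from $y$. Then $y$ has position $p=\Delta_v(y)=\Omega(n)$. If $v$ is covered, we have the desired pair, and in the remaining steps we use any uncovered corner in place of $v$.

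Otherwise, let $x$ be a member minimizing $h=h_v(x)$. A crossover of $x$ with the member of value $y$ corrects all $F$-wrong bits of $x$ with probability at least $2^{-h}$. This event is independent of the $F$-free bits, which determine the position. If $h\le\ln^2n$, the position has mean $p/2+O(\ln^2n)$ and variance $O(n)$. It thus lies in $[p/4,3p/4]$ with probability $1-o(1)$.

An iteration with $h\le\ln^2n$ therefore gives the desired pair with probability $\Omega(2^{-h}\eta)$. By Lemma 15, this is at least a constant times the probability of generating $v$. The iterations with $h>\ln^2n$ among the next $n^2$ generate $v$ with total probability $o(1)$. Hence with probability $\Omega(1)$, either $v$ stays uncovered for $n^2$ iterations, which proves the theorem, or we obtain the pair while $v$ is uncovered.

*Step 2: reaching $\pi=\Omega(n^{0.45})$.* For $k=1,2,4,\dots$ up to $n^{0.3}$, we maintain that lines of $k$ values at both values of the pair are covered and that $\pi\ge k^{3/2}$. This holds for $k=1$.

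To pass to $2k$, we first extend both lines. This needs at most $2k$ steps. Each has probability $\Omega(1/\mu)=\Omega(k^{3/2}\eta)$, so the total cost is $O(k^{-1/2})$.

Next we raise $\pi$ to $(2k)^{3/2}$. A crossover between the two lines has probability $\Omega(k^2\eta)$, and its offspring lies on $F$. By (2) and the Berry–Esseen theorem, the offspring takes each position with probability $O(n^{-1/2})$. While $\pi=O(n^{0.45})$, its value is therefore uncovered and different from $v$ with probability $1-o(1)$. We need $O(k^{3/2})$ such goals, again of total cost $O(k^{-1/2})$. The sum over all $k$ is $O(1)$.

*Step 3: reaching $\pi=\Omega(n)$.* Apply Lemma 10(a) to the pair, with $U=\Theta(n)$. After time $O(n^{0.4})$, w.h.p. there are $\Omega(\sqrt n)$ covered positions whose mutual distances exceed a large constant multiple of $\sqrt n$. We grow lines at these positions, first with $\lceil n^{0.4}\rceil$ and then with $\lceil\sqrt n\,\rceil$ values. By Lemma 7, w.h.p. $\pi=\Omega(n^{0.9})$ after a further time of $O(n^{0.4})$, and $\pi=\Omega(n)$ after a further time of $O(\sqrt n)$.

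By Lemma 15, a period of $t\ge1$ time units that starts with $\pi\ge\pi_0$ generates $v$ with probability $O(t/\pi_0)$. So Step 3 generates $v$ with probability $O(n^{0.4-0.45}+n^{0.5-0.9})=o(1)$. □

*Proof of Theorem 14.* For a constant $\kappa>0$, we have $\mu\ge\kappa M$ throughout. We consider the first $N=\lfloor\varepsilon M\ell\rfloor$ iterations, for a small constant $\varepsilon>0$. The constants below do not depend on $\varepsilon$.

Let $F$ be an edge at $v$, and fix a value $y^*\in F$ with $\Delta_v(y^*)=\ell+O(1)$. It is Pareto-optimal and initially uncovered. For $D\ge2$, let $w=\ell^2/n=n^{(2D-3)/(4D-1)}$ and
$$\mathcal T=\{x:\Delta_v(x)\le2\ell,\ h_F(x)\le w\}.$$
For $D=1$, let $\mathcal T=\{x:\Delta_v(x)\le2\ell\}$ and read $w^{D-1}$ as $1$. In both cases, $\ell^3w^{2D-2}=n^D$.

*Crossover does not hit $\mathcal T$.* An offspring inherits each wrong bit of a parent independently with probability at least $1/2$. So if a parent has $h_v>8\ell$, or if $D\ge2$ and it has $h_F>4w$, the offspring lies in $\mathcal T$ with probability $e^{-n^{\Omega(1)}}$. By Lemma 2, there are $O(\ell w^{D-1})$ other members. Hence the probability that some crossover offspring lies in $\mathcal T$ is
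$$O\big(N\ell^2w^{2D-2}/M^2\big)+o(1)=O(\varepsilon)+o(1).$$

*Chains of mutations are short.* This part is in the spirit of the family-tree method of Witt (2006). Let $\phi(x)=0$ for initial solutions and crossover offspring. For a mutation offspring, let $\phi$ be that of its parent plus the number of flipped bits. Let $\Phi_t$ be the sum of $2^{\phi(x)}$ over the initial solutions and the first $t$ offspring.

The number $B$ of bits flipped by a mutation satisfies $\mathrm E[2^B]\le e$. Hence
$$\mathrm E[\Phi_{t+1}]\le\Big(1+\frac e{\kappa M}\Big)\mathrm E[\Phi_t]+1,$$
and so $\mathrm E[\Phi_N]\le n^{O(1)}\exp(e\varepsilon\ell/\kappa)$. As $2^5>e^e$, Markov's inequality shows that with probability $1-o(1)$ all solutions have $\phi\le5\varepsilon\ell/\kappa$. For $D\ge2$, also with probability $1-o(1)$, no mutation flips more than $w$ bits.

Assume that all these events hold and that $y^*$ is generated. Follow the ancestors of this offspring backwards as long as they are mutation offspring in $\mathcal T$. We stop at a solution $x_0$ that either lies outside $\mathcal T$ or is the initial solution with value $v$. Along this chain, $\Delta_v$ changes by $O(\varepsilon\ell)$, which is less than $\ell/2$ for small $\varepsilon$. Hence $0<\Delta_v(x_0)\le2\ell$.

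For $D=1$, this is a contradiction. For $D\ge2$, it implies $w<h_F(x_0)\le2w$, while all later solutions of the chain have $h_F\le w$. We show that such a chain is unlikely.

*The chain cannot repair enough bits.* Call a mutation of the chain a *repair* if it flips an $F$-wrong bit. The first mutation is a repair. Let the repairs occur in iterations $t_1<\dots<t_a$. Let the $j$-th repair have a parent with value $y_j$ and flip $b_j\ge1$ wrong bits. Put $y_{a+1}=y^*$ and $b=\sum_jb_j$.

The chain ends without $F$-wrong bits. So $b>w$, and the chain has at most $2b$ flips in non-free blocks. List these flips in order, recording for each its block, its direction, and whether it is the first listed flip of a repair. There are at most $C^b$ such lists, for a constant $C$.

The list determines $a$ and the $b_j$. It also determines the contribution $z_j$ of the non-free blocks to $y_{j+1}-y_j$. All $F$-free types are integer multiples of one integer vector $g$, so $y_{j+1}-y_j=z_j+k_jg$ with integers $k_j$. Thus the list and the $k_j$ determine $y_1,\dots,y_a$.

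By the bound on $\phi$, there is a fixed integer $X=O(\varepsilon\ell)$ with $X\ge\varepsilon\ell/\kappa$ such that $b\le X$ and $\sum_j|k_j|\le X$. There are at most $2^a\binom{X+a}a\le(4eX/a)^a$ choices for the $k_j$, and at most $(eN/a)^a$ choices for the $t_j$.

Fix all these choices. In iteration $t_j$, the unique member with value $y_j$ must be mutated, it must have at most $2w$ wrong bits, and $b_j$ of these must flip. Given the history, this has probability at most $(\kappa M)^{-1}(2w/n)^{b_j}$. Since $N/(\kappa M)\le X$, such a chain exists with probability at most
$$\sum_{w<b\le X}\ \sum_{a=1}^bC^b\Big(\frac{2eX}a\Big)^{2a}\Big(\frac{2w}n\Big)^b\le\sum_{b>w}b\Big(\frac{8e^2CX^2w}{b^2n}\Big)^b .$$
Here we used that $(2eX/a)^{2a}$ increases in $a$ for $a\le2X$. As $X^2=O(\varepsilon^2nw)$ and $b>w$, the last base is $O(\varepsilon^2)$. For small $\varepsilon$, the sum is $o(1)$, since $w\to\infty$.

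In total, $y^*$ is generated in the first $N$ iterations with probability $O(\varepsilon)+o(1)$. This is at most $1/2$ for small $\varepsilon$. □
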